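\documentclass[journal,onecolumn,a4paper,12pt]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{myprop}{Proposition}
\newtheorem{mythe}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{myrem}{Remark}
\newtheorem{myex}{Example}

\newcommand{\per}{p_{\mathrm{er}}}
\newcommand{\pue}{p_{\mathrm{ue}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Eph}{E_{\mathrm{ph}}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ol}{\overline}

\begin{document}
\sloppy

\title{Zero Undetected Error and Optimal Erasure Exponents in Polynomial Time: The Z-Channel at High Rates and the Ideal Photon Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct coding schemes with erasure that never make an undetected error, are encoded and decoded in polynomial time, and have the best possible error exponent. Consider the Z-channel with any crossover probability $0<\delta<1$, and fix a rate strictly between an explicit threshold $R^*(\delta)$ and the capacity. The erasure probability of our schemes is within a constant factor of that of the best zero-undetected-error scheme of the same length and size, whatever its complexity, and it decays with the sphere-packing exponent. This covers every rate below capacity at which the slope of the sphere-packing curve is at most $0.63$ in absolute value. When $1+\delta^{-1/2}$ is a prime power, it covers every rate between the critical rate and the capacity. For the peak-limited Poisson channel without dark current, the same construction attains Wyner's reliability function at every rate below capacity. The codes are drawn at random and have descriptions of polynomial length.
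\end{abstract}

\section{Introduction}

Polar codes \cite{Arikan} reach capacity with low complexity, but their error probability decays only like $2^{-\sqrt N}$ in the blocklength $N$ \cite{ArikanTelatar}. Nasser \cite{Nasser} asked what is gained when their decoder may declare an erasure, in the sense of Forney \cite{Forney}. He found the largest rate at which generalized polar (GP) codes under successive cancellation can avoid undetected errors altogether on a binary memoryless symmetric (BMS) channel. Below this rate, his erasure probability is again about $2^{-\sqrt N}$. It is natural to ask for all three properties at once: no undetected errors, efficient algorithms, and an erasure probability as small as that of the best code.

For BMS channels, this is a question about the erasure channel. A decoder that never errs can only use the set of inputs that could have produced each output \cite[Prop.~II.1]{BLS}, and this turns a BMS channel into a binary erasure channel. There, random linear codes have the optimal exponent above the critical rate \cite{Elias}, and they are decoded by Gaussian elimination.

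The simplest channel for which this argument fails is the Z-channel. Its zero-undetected-error capacity equals its Shannon capacity \cite{PS,CN}. Moreover, all the codewords of a constant-weight code that could have produced a given output are equally likely, so random constant-weight codes lose nothing in the exponent when undetected errors are forbidden. However, these codes are decoded by exhaustive search. Binary linear codes and their cosets, which include GP codes, do not even reach the capacity with zero undetected error (Proposition~\ref{propLinear}).

The known efficient constructions are not known to reach the optimal exponent, even if undetected errors are allowed. The exponents proved for concatenated and expander codes \cite{ForneyConc,BZ,BargZemor} are smaller than the random coding exponent. Polar codes for asymmetric channels \cite{HondaYamamoto} and polar codes with large kernels \cite{WangDuursma} come with bounds of the form $2^{-N^{\beta}}$ with $\beta<1$. Sequential decoding of ordinary tree codes has a running time with a polynomial tail \cite{JB}. The situation is similar for the photon (Poisson) channel, which is a limit of Z-channels. Efficient codes based on pulse-position modulation were given in \cite{Massey,McEliece}, while the optimal codes of Wyner \cite{Wyner} use exponentially many time slots. We know of no earlier polynomial-time decoder that attains the reliability function near capacity on a noisy binary-input channel that is not equivalent to an erasure channel.

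In this paper we give such a decoder, and it never makes an undetected error. On the Z-channel, at rates above an explicit threshold, its erasure probability is optimal among zero-undetected-error schemes up to a constant factor. On the peak-limited photon channel without dark current, its exponent is optimal at all rates.

The construction has three parts. First, a tree code in which each message prefix is hashed to a position places some of the zeros of the codeword. This idea comes from the concurrent codes of Baird, Bahn and Collins \cite{BBC} (see also \cite{Benton}); we draw the positions without replacement and adjust the branching so that essentially no rate is lost. A tree code has codewords that are very close to each other, so it cannot by itself give the optimal exponent. Second, the remaining symbols are therefore determined by linear equations over a field $\FF_q$, through a many-to-one map as in \cite[Sec.~6.2]{Gallager}. The size of the field is dictated by the sphere-packing curve. Third, only an exponentially small fraction of the words of this linear part may have the right weight, and the encoder has to index them. It does so by solving the equations on an information set, as in Prange's algorithm \cite{Prange}, and by letting the \emph{choice of the information set} carry the message through a second tree code.

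\section{Preliminaries}

\subsection{Useful notations}

We write $\ol x=1-x$ and $[N]=\{1,\ldots,N\}$. The logarithm $\log$, the binary entropy $h$ and the binary divergence $D$ are in base 2. A binary word is identified with the set of positions of its ones. If $G$ is a matrix or a column vector, $G_Y$ consists of its rows with indices in $Y$.

For $0\le k\le n\le N$, define
$$\Lambda(N,n,k)=\binom Nk\Big/\binom nk=\frac{N!\,(n-k)!}{(N-k)!\,n!}.$$
A uniformly random $n$-subset of $[N]$ contains a given $k$-subset with probability $1/\Lambda(N,n,k)$. For $k<n\le a\le N$, we have
\begin{equation}
\frac{\Lambda(N,n,k+1)}{\Lambda(N,n,k)}=\frac{N-k}{n-k}
\label{eqRatio}
\end{equation}
and
\begin{equation}
\Lambda(N,a,k)\,\Lambda(a,a-k,a-n)=\Lambda(N,n,k).
\label{eqProduct}
\end{equation}

\subsection{Erasure schemes}

An erasure scheme consists of an encoder, which maps each of $M$ messages to a codeword, and a decoder, which maps each channel output to a message or to an erasure. The message is uniformly distributed. We denote by $\per$ the probability of an erasure and by $\pue$ the probability that the decoder outputs a wrong message.

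\begin{mydef}
A family of schemes \emph{runs in polynomial time} if each scheme has a description from which two fixed deterministic algorithms compute its encoder and its decoder, and if the length of the description and the worst-case running times are polynomial in the blocklength.
\end{mydef}

\subsection{The Z-channel}

Fix $0<\delta<1$. The Z-channel $Z_\delta$ delivers every 0 correctly and turns every 1 into a 0 with probability $\delta$. Thus, if a set $X$ of size $n$ is sent, the output is a uniformly random $K$-subset $Y$ of $X$, where $K\sim\Bin(n,\ol\delta)$. The mutual information of $Z_\gamma$, when the input is 1 with probability $\alpha$, is
$$I(\alpha,\gamma)=h(\alpha\ol\gamma)-\alpha h(\gamma).$$
The capacity of $Z_\delta$ is $C=\max_\alpha I(\alpha,\delta)$. We denote by $\per^*(N,M)$ the smallest erasure probability on $Z_\delta$ of a scheme with blocklength $N$, $M$ messages and $\pue=0$.

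\begin{myprop}
\label{propLinear}
If a coset of a binary linear code of rate $R>0$ is used on $Z_\delta$ with $\pue=0$, then $\per\ge1-\ol\delta/(2R)$. Moreover, $\ol\delta/2<C$.
\end{myprop}
\begin{proof}
Let $K'$ be the number of ones received at coordinates that are not constant on the code. The codewords containing the output form an affine space of dimension at least $NR-K'$, so the decoder must erase unless $K'\ge NR$. Since $\EE[K']\le N\ol\delta/2$, Markov's inequality gives the first claim. For the second, $C\ge I(\frac12,\delta)=1-\frac{1+\delta}{2}h\big(\frac{\delta}{1+\delta}\big)>\ol\delta/2$.
\end{proof}

For $0<R<C$, the \emph{sphere-packing exponent} of $Z_\delta$ is
$$\Esp(R)=\max_{0\le\alpha\le1}E(R,\alpha),\qquad E(R,\alpha)=\min\{\alpha D(\gamma\|\delta):\ I(\alpha,\gamma)\le R\}.$$
Every scheme with at least $2^{NR}$ messages satisfies \cite[Ch.~10]{CK}
\begin{equation}
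\per+\pue\ge2^{-N\Esp(R)-o(N)}.
\label{eqSP}
\end{equation}
Random codes meet this bound above the \emph{critical rate}, which is the rate at which $\Esp$ has slope $-1$.

We need the usual parametrization of this curve, together with some monotonicity properties. For $\rho>0$, let
$$\gamma_\rho=\delta^{\frac1{1+\rho}},\qquad s_\rho=\frac{\delta^{-1}-1}{\gamma_\rho^{-1}-1},\qquad p_\rho=s_\rho^{-1/\rho},\qquad\alpha_\rho=\frac{p_\rho}{\gamma_\rho+p_\rho\ol{\gamma_\rho}},$$
and let $R_\rho=I(\alpha_\rho,\gamma_\rho)$ and $E_\rho=\alpha_\rho D(\gamma_\rho\|\delta)$.

\begin{mylem}
\label{lemCurve}
We have the following:
\begin{itemize}
\item[(a)] $s_\rho$ and $p_\rho$ are strictly increasing, and $s_1=1/p_1=1+\delta^{-1/2}$.
\item[(b)] $\rho\mapsto R_\rho$ is a decreasing bijection from $(0,\infty)$ onto $(0,C)$. The only maximizer of $E(R_\rho,\cdot)$ is $\alpha_\rho$. At $R_\rho$, the function $\Esp$ has value $E_\rho$ and slope $-\rho$.
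\end{itemize}
\end{mylem}
\begin{proof}
(a) The monotonicity of $s_\rho$ and the value of $s_1$ are immediate. The function
$$\gamma_\rho^{-1}-1=\sum_{j\ge1}\frac{(\ln\delta^{-1})^j}{j!}(1+\rho)^{-j}$$
is a sum of strictly log-convex functions of $\rho\ge0$, so it is strictly log-convex. Hence $\log s_\rho$ is strictly concave. It vanishes at $\rho=0$, so $\log(1/p_\rho)=\frac1\rho\log s_\rho$ is strictly decreasing.

(b) For $0<\alpha,\gamma<1$, put $p=\frac{\alpha\gamma}{1-\alpha\ol\gamma}<1$ and $s=\frac{\gamma\ol\delta}{\delta\ol\gamma}$. The gradients with respect to $(\alpha,\gamma)$ are
$$\nabla I=\big(\log\gamma-\ol\gamma\log p,\ \alpha\log p\big),\qquad\nabla(\alpha D)=\Big(\log\frac\gamma\delta-\ol\gamma\log s,\ \alpha\log s\Big).$$
In particular, $I$ is strictly decreasing in $\gamma$. For $\rho>0$, the equation
\begin{equation}
\nabla(\alpha D)+\rho\nabla I=0
\label{eqLagrange}
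\end{equation}
says that $s=p^{-\rho}$ and $\gamma^{1+\rho}=\delta$, that is, $(\alpha,\gamma)=(\alpha_\rho,\gamma_\rho)$.

Fix $0<R<C$. The function $E(R,\cdot)$ is continuous, and it vanishes outside the open interval $\{\alpha:I(\alpha,\delta)>R\}$. Inside this interval it equals $\alpha D(\gamma\|\delta)>0$, where $\gamma\in(\delta,1)$ solves $I(\alpha,\gamma)=R$. Every maximizer therefore satisfies \eqref{eqLagrange} for some multiplier $\rho$, which is positive because $s>1>p$. So every maximizer is $\alpha_\rho$ for some $\rho$ with $R_\rho=R$ and $E_\rho=\Esp(R)$.

Finally,
$$E_\rho=\frac{1}{p_\rho^{-1}+\gamma_\rho^{-1}-1}\cdot\frac{D(\gamma_\rho\|\delta)}{\gamma_\rho-\delta}\cdot\frac{\gamma_\rho-\delta}{\gamma_\rho}$$
is a product of positive, strictly increasing functions of $\rho$. By \eqref{eqLagrange}, $\frac{d}{d\rho}E_\rho=-\rho\frac{d}{d\rho}R_\rho$. Hence $R_\rho$ is strictly decreasing. Since $0<R_\rho<C$, all the claims follow.
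\end{proof}

By Lemma~\ref{lemCurve}, the open intervals $(s_\rho,1/p_\rho)$, $0<\rho<1$, are nested, and they shrink to the point $1+\delta^{-1/2}$ as $\rho\to1$.

\begin{mydef}
Let $\rho^*$ be the supremum of those $\rho\in(0,1)$ for which $(s_\rho,1/p_\rho)$ contains a prime power. We define $R^*(\delta)=R_{\rho^*}$.
\end{mydef}

\begin{myrem}
We always have $\rho^*\ge\log_32>0.63$, and in particular $R^*(\delta)<C$. Indeed, let $\rho<\log_32$. If $s_\rho<2$, the interval contains 2. Otherwise, let $q\le s_\rho<q'$ be consecutive prime powers. Then $q'\le q^{\log3}$: this is clear for $q=2,3$, and $q'\le2q\le q^{3/2}$ for $q\ge4$. Hence $q'<s_\rho^{1/\rho}=1/p_\rho$.
\end{myrem}

\begin{myex}
If $1+\delta^{-1/2}$ is a prime power, as for $\delta=\frac14,\frac19,\frac1{16}$, then $\rho^*=1$ and $R^*(\delta)$ is the critical rate. For $\delta=\frac12$, the critical rate, $R^*(\delta)$ and $C$ are approximately $0.165$, $0.194$ and $0.322$.
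\end{myex}

\subsection{The ideal photon channel}

The input of the \emph{ideal photon channel} is a waveform $x:[0,\tau]\to[0,1]$, and its output is a Poisson process of intensity $x$. Thus the peak power is normalized to 1, and there is neither dark current nor an average power constraint. The duration $\tau$ plays the role of the blocklength. The capacity is $1/e$ nats per unit time. Wyner \cite{Wyner} proved that for $0<R<1/e$ the reliability function is
$$\Eph(R)=\max_{0\le\rho\le1}\ \max_{0\le\alpha\le1}\ \big(\alpha-\alpha^{1+\rho}-\rho R\big).$$
In particular, every scheme with at least $e^{R\tau}$ messages has $\per+\pue\ge e^{-\tau\Eph(R)-o(\tau)}$.

\section{Optimal erasure schemes in polynomial time}

The following two theorems are our main results.

\begin{mythe}
\label{theZ}
Fix $0<\delta<1$ and $R^*(\delta)<R<C$. There are a constant $c=c(\delta,R)$ and a family of schemes for $Z_\delta$ that runs in polynomial time, with one scheme for every large enough blocklength $N$, having $M=\lceil2^{NR}\rceil$ messages and satisfying
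$$\pue=0,\qquad\per\le c\cdot\per^*(N,M),\qquad\per=2^{-N\Esp(R)+o(N)}.$$
\end{mythe}

\begin{mythe}
\label{thePhoton}
Fix $0<R<1/e$. There is a family of schemes for the ideal photon channel that runs in polynomial time, with one scheme for every large enough duration $\tau$, having $\lceil e^{R\tau}\rceil$ messages and satisfying
$$\pue=0,\qquad\per\le e^{-\tau\Eph(R)+O(\ln\tau)}.$$
The waveforms are on-off keyed on $\lceil\tau^2\rceil$ equal slots, and the decoder is only told which slots contain a photon.
\end{mythe}

By \eqref{eqSP} and Wyner's bound, neither exponent can be improved, even by schemes of unlimited complexity that trade erasures for undetected errors.

We need two propositions: a lower bound on $\per^*$, and a construction at finite blocklength.

\subsection{A lower bound}

For given $N$ and $M$, and for $0\le n\le N$, define
$$\Pi(n)=\PP\big(\Lambda(N,n,K)\le M/4\big),\qquad K\sim\Bin(n,\ol\delta).$$
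The next proof adapts Lubell's chain argument \cite{Lubell}.

\begin{myprop}
\label{propLower}
$\displaystyle\per^*(N,M)\ge\frac14\min_{0\le n\le N}\Pi(n)$.
\end{myprop}
\begin{proof}
Consider a scheme with $\pue=0$ and codewords $X_m$ of sizes $n_m$. Let $\beta_m(j)$ be the fraction of the $j$-subsets of $X_m$ that are decoded to $m$. Let $\omega_m$ be the maximum of $\beta_m(j)/\Lambda(N,n_m,j)$ over $0\le j\le n_m$, attained at $j_m$.

Order $[N]$ uniformly at random and let $Y_j$ be the set of the first $j$ elements. The event that $Y_{j_m}$ is contained in $X_m$ and is decoded to $m$ has probability $\omega_m$. These events are disjoint. Indeed, if those of $m\ne m'$ both occur and $j_m\le j_{m'}$, then $Y_{j_m}$ is a possible output for $m'$ that is decoded to $m$, contradicting $\pue=0$.

Hence $\sum_m\omega_m\le1$, and at least half of the messages have $\omega_m\le2/M$. For such a message, $\beta_m(j)\le\frac12$ whenever $\Lambda(N,n_m,j)\le M/4$, so its erasure probability is at least $\frac12\Pi(n_m)$.
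\end{proof}

\subsection{Marking trees}

Put $B=N^4$, and let $k\le a\le\nu\le N$. We describe a random family of $a$-subsets of $[\nu]$ in which the members containing a given set of size at least $k$ can be listed quickly. Let $w=\nu-a$ and
$$\theta_t=1-\frac{k}{\nu-t+1}\quad(1\le t\le w),\qquad\lambda_t=\sum_{i=1}^t\log\frac1{\theta_i}\quad(0\le t\le w).$$
Then $\theta_t\ge1/N$ and $2^{\lambda_w}=\Lambda(\nu,a,k)$. Define
$$\ell=\max\big\{0,\lfloor\lambda_w-\log(8N)\rfloor\big\},\qquad\ell_t=\min\{\ell,\lfloor\lambda_t\rfloor\}.$$

\begin{mydef}
A \emph{marking tree} with parameters $(\nu,a,k)$ has levels $0,\ldots,w$. The nodes at level $t$ are the binary strings of length $\ell_t$, and the parent of such a node is its prefix of length $\ell_{t-1}$. Let
$$\phi_t:\{0,1\}^{\ell_t}\to[\nu-t+1],\qquad1\le t\le w,$$
be independent random functions, each with uniform and $2NB$-wise independent values. Every node $u$ carries a set $A(u)$. The root carries $[\nu]$. A node $u$ at level $t$ carries the set of its parent with the $\phi_t(u)$-th smallest element removed. We say that $u$ \emph{covers} $Y$ if $Y\subset A(u)$.
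\end{mydef}

The leaves, which are the nodes at level $w$, carry sets of size $a$. Their number is
\begin{equation}
2^\ell\ge\frac{\Lambda(\nu,a,k)}{16N}.
\label{eqLeaves}
\end{equation}

The functions $\phi_t$ can be described and evaluated in polynomial time. For each prime factor $r$ of $\nu-t+1$, counted with multiplicity, take an independent uniformly random polynomial of degree less than $2NB$ over $\FF_{r^N}$. Evaluate it at $u$, which has length at most $N$, and keep the first coordinate over $\FF_r$. Use the results as the digits of $\phi_t(u)-1$ in mixed radix.

If a node covers $Y$, so does its parent. To \emph{search} the tree for $Y$, we list the nodes covering $Y$ level by level, and we \emph{abort} if some level has more than $B$ of them. A node at level $t-1$ has at most
\begin{equation}
2^{\lfloor\lambda_t\rfloor-\lfloor\lambda_{t-1}\rfloor}\le2/\theta_t\le2N
\label{eqChildren}
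\end{equation}
children, so a search takes polynomial time. We call the tree \emph{narrow} if the search does not abort for any $Y\subset[\nu]$ with $|Y|\ge k$.

\begin{mylem}
\label{lemTree}
Let $N\ge2$.
\begin{itemize}
\item[(a)] The tree is narrow with probability at least $1-\eta_N$, where $\eta_N=N2^Ne^{-N^2/18}$.
\item[(b)] Fix a leaf $u$, condition on the values of $\phi_1,\ldots,\phi_w$ along the path to $u$, and fix $Y\subset A(u)$ with $|Y|\ge k$. The conditional probability that another leaf covers $Y$ is at most $\frac14$.
\end{itemize}
\end{mylem}
\begin{proof}
Suppose that a node at level $t-1$ covers $Y$, where $|Y|\ge k$. Its set has $\nu-t+1$ elements, exactly $|Y|$ of which lie in $Y$. So each of its children covers $Y$ with probability $1-\frac{|Y|}{\nu-t+1}\le\theta_t$, whichever elements were removed before.

(a) Fix $Y$, and let $V_t$ be the number of nodes at level $t$ that cover it. Put
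$$b_t=\frac B3\Big(1+\frac1N\Big)^t2^{\lfloor\lambda_t\rfloor-\lambda_t}\le B.$$
We have $V_0=1\le b_0$. Condition on $\phi_1,\ldots,\phi_{t-1}$ and suppose that $V_{t-1}\le b_{t-1}$. By \eqref{eqChildren}, the covering nodes have at most $2NB$ children in total. Hence $V_t$ is a sum of independent indicators, and its mean is at most
$$\mu=b_{t-1}2^{\lfloor\lambda_t\rfloor-\lfloor\lambda_{t-1}\rfloor}\theta_t=\frac{b_t}{1+1/N}.$$
Since $\mu\ge B/6$, the Chernoff bound shows that $V_t>b_t$ has conditional probability at most $e^{-\mu/(3N^2)}\le e^{-N^2/18}$. A union bound over $t$ and $Y$ gives (a).

(b) Consider the leaves whose path first differs from that of $u$ at level $i$. If there are any, then $\ell_{i-1}<\ell$, so that $\ell_{i-1}>\lambda_{i-1}-1$ and $2^{\ell-\lambda_w}\le\frac1{8N}$. There are at most $2^{\ell-\ell_{i-1}}$ such leaves. Along the path to each of them, the values of $\phi_i,\ldots,\phi_w$ remain independent and uniform under the conditioning. So each of them covers $Y$ with probability at most $\theta_i\cdots\theta_w=2^{\lambda_{i-1}-\lambda_w}$. Level $i$ thus contributes at most $2\cdot2^{\ell-\lambda_w}\le\frac1{4N}$, and there are at most $N$ levels.
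\end{proof}

\subsection{The construction}

In the next proposition, the term $M/\Lambda(N,n,K)$ is the union bound for a fully random code of weight $n$. The second term is the price of efficiency. It shrinks by a factor $q$ for each additional 1 that is received.

\begin{myprop}
\label{propMain}
Let $N$ be larger than an absolute constant. Let $q$ be a prime power, let $k,f\ge1$ be integers with $k+qf\le N$, let $n=k+f$, and let $1\le M\le2^N$. There is a random scheme of blocklength $N$ with $M$ messages such that:
\begin{itemize}
\item[(i)] The length of its description and its encoding and decoding times are always bounded by a fixed polynomial in $N$ and $\lceil M/\Lambda(N,n,k)\rceil$.
\item[(ii)] Every realization has $\pue=0$ on every Z-channel.
\item[(iii)] On $Z_\delta$, with $K\sim\Bin(n,\ol\delta)$, the mean of $\per$ over the realizations is at most
$$\EE\Big[\min\Big\{1,\ \frac{M}{\Lambda(N,n,K)}+N^{11}q^{k-K}\Big\}\Big].$$
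\end{itemize}
\end{myprop}

We first describe the building block. Let $a=k+qf$. A \emph{component} consists of four independent objects:
\begin{itemize}
\item An \emph{outer} marking tree with parameters $(N,a,k)$. We denote its leaves by $u$ and their sets by $A(u)$.
\item An \emph{inner} marking tree with parameters $(a,a-k,a-n)$. We denote its leaves by $v$.
\item A uniformly random matrix $G\in\FF_q^{N\times k}$.
\item A map $\sigma(u)=Hu+d\in\FF_q^N$, where the matrix $H$ and the vector $d$ are independent and uniformly random over $\FF_q$. The values of $\sigma$ are uniform and pairwise independent.
\end{itemize}
By \eqref{eqProduct} and \eqref{eqLeaves}, the number $M_0$ of pairs $(u,v)$ satisfies
\begin{equation}
M_0\ge\frac{\Lambda(N,n,k)}{256N^2}.
\label{eqM0}
\end{equation}

Our codewords will have the form
$$X(u,z)=\{i\in A(u):\ (Gz)_i=\sigma(u)_i\},\qquad z\in\FF_q^k.$$
Given $u$, each received 1 then gives a linear equation for $z$. The inner tree serves to select a vector $z$ for which $X(u,z)$ has size $n$.

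Whenever $u$ is given, we identify $[a]$ with $A(u)$ in increasing order. The inner leaf $v$ then carries a set $S\subset A(u)$ of size $qf$, and $T=A(u)\setminus S$ has size $k$. Let $z=G_T^{-1}\sigma(u)_T$ if $G_T$ is invertible, and $z=0$ otherwise. Define
$$X[u,v]=T\cup\{i\in S:\ (Gz)_i=\sigma(u)_i\}.$$
If $G_T$ is invertible, then $X[u,v]=X(u,z)$. In all cases, $v$ covers $A(u)\setminus X[u,v]$. We say that the component \emph{accepts} $(u,v)$ if:
\begin{itemize}
\item[(A1)] $G_T$ is invertible.
\item[(A2)] $|X[u,v]|=n$.
\item[(A3)] The search of the inner tree for $A(u)\setminus X[u,v]$ does not abort, and $v$ is the only leaf that it finds.
\end{itemize}

\begin{mylem}
\label{lemAccept}
Fix $(u,v)$. The set $X[u,v]$ is independent of $G$. If $N$ is larger than an absolute constant, the component accepts $(u,v)$ with probability at least $\frac1{8N}$.
\end{mylem}
\begin{proof}
Given the two trees, $G$ and $\sigma(u)_T$, the vector $\sigma(u)_S$ is uniform. So each element of $S$ belongs to $X[u,v]$ independently with probability $1/q$. This conditional law depends only on the trees, which are independent of $G$. The first claim follows.

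Given the trees, (A1) has probability $\prod_{i=1}^k(1-q^{-i})>\frac14$. Given also $G$, (A2) has probability $\PP(\Bin(qf,1/q)=f)\ge\frac1{qf+1}\ge\frac1N$, because $f$ is the mode of this distribution.

The events (A1) and (A2) and the set $A(u)\setminus X[u,v]$ depend on the inner tree only through the path to $v$. Under (A2), this set has size $a-n$. By Lemma~\ref{lemTree}(b), another inner leaf covers it with conditional probability at most $\frac14$. Using Lemma~\ref{lemTree}(a) for the possibility of an abort, we find that the probability of acceptance is at least $\frac3{16N}-\eta_N\ge\frac1{8N}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propMain}]
Let $L=\lceil M/M_0\rceil$ and $J=N^3$. The scheme consists of $L$ \emph{groups}. Group $g$ has $J$ components and a uniformly random permutation $\pi_g$ of $[N]$. All components and permutations are independent. The messages are the first $M$ triples $(g,u,v)$ in lexicographic order.

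\emph{Encoder.} Find the first component of group $g$ that accepts $(u,v)$, and send $\pi_g(X[u,v])$, computed in that component. If no component accepts, send the empty set.

\emph{Decoder.} Let $Y$ be the output. If $|Y|<k$, erase. Otherwise, for each group $g$, put $Y'=\pi_g^{-1}(Y)$ and do the following in each of its components:
\begin{enumerate}
\item If the kernel of $G_{Y'}$ has more than $L$ elements, erase.
\item Search the outer tree for $Y'$. For each leaf $u$ found, list the solutions $z$ of $G_{Y'}z=\sigma(u)_{Y'}$. There are at most $L$ of them.
\item For each such pair $(u,z)$ with $|X(u,z)|=n$, search the inner tree for $A(u)\setminus X(u,z)$. For each leaf $v$ found, record $(g,u,v)$ if it is a message.
\end{enumerate}
If one of these searches aborts, erase. Finally, encode all the recorded messages. If exactly one of them has a codeword containing $Y$, output it. Otherwise, erase.

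\emph{Proof of (i).} At most $L^2JB^2$ messages are recorded, and all steps take time polynomial in $N$ and $L$. The description also has length polynomial in $N$ and $L$. Now apply \eqref{eqM0}.

\emph{Proof of (ii).} Suppose that the decoder reaches its final step, so that $Y\ne\emptyset$. Let $(g,u,v)$ be a message whose codeword contains $Y$. This codeword is $\pi_g(X(u,z))$ for some $z$ in some accepting component. In that component, $u$ covers $Y'$, the vector $z$ solves the system of step 2, and $v$ covers $A(u)\setminus X(u,z)$. So the message is recorded. This applies in particular to the transmitted message, which is therefore the only message that can be output.

\emph{Proof of (iii).} Fix the transmitted message $(g,u,v)$. We generate the output as follows. Draw $K\sim\Bin(n,\ol\delta)$ independently of the scheme. Let $X_j$ be the set $X[u,v]$ in the $j$-th component of group $g$. Whenever $|X_j|=n$, let $Y_j$ be a uniformly random $K$-subset of $X_j$. The output is $\pi_g(Y_j)$, where $j$ is the first accepting component, and it is empty if there is none.

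Condition on $K$. The bound is trivial for $K<k$, so let $k\le K\le n$ and put $\varepsilon=q^{k-K}$. Note that $\varepsilon\ge q^{-f}\ge2^{-qf}\ge2^{-N}$. We consider four bad events. In the last two we take a union over all $j$ for which $Y_j$ is defined, which avoids conditioning on the choice made by the encoder.

\emph{Event 1: some tree is not narrow, or no component of group $g$ accepts $(u,v)$.} Since $L\le2^N$, Lemmas~\ref{lemTree} and~\ref{lemAccept} bound its probability, for large $N$, by
$$2LJ\eta_N+\Big(1-\frac1{8N}\Big)^J\le2^{-N}\le\varepsilon.$$

\emph{Event 2: the output is not empty and is contained in a codeword of another group.} Condition on everything except the permutation of that group. Each of its codewords is then empty or a uniformly random $n$-set. So this event has probability at most $M/\Lambda(N,n,K)$.

\emph{Event 3: for some $j$, either step 1 erases on the output $\pi_g(Y_j)$, or $G_{Y_j}$ has a nontrivial kernel in the $j$-th component of group $g$.} Fix $j$. Each single matrix $G$ of the scheme is independent of $X_j$, $Y_j$ and the permutations. For the $j$-th component of group $g$ this follows from Lemma~\ref{lemAccept}, and for the others it is clear. The relevant submatrix is thus a uniformly random $K\times k$ matrix, whose kernel contains at most $\varepsilon$ nonzero vectors on average. By Markov's inequality, the kernel is nontrivial with probability at most $\varepsilon$, and it has more than $L$ elements with probability at most $\varepsilon/L$. There are $LJ$ components, so Event 3 has probability at most $J(J+1)\varepsilon$.

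\emph{Event 4: all trees are narrow, and there are $j$ and $(j',u')\ne(j,u)$ such that, in the $j'$-th component of group $g$, the outer leaf $u'$ covers $Y_j$ and the system $G_{Y_j}z=\sigma(u')_{Y_j}$ has a solution.} The sets $X_j$ and $Y_j$ depend on the maps $\sigma$ only through the value $\sigma(u)$ in component $j$. Hence the vector $\sigma(u')$ of component $j'$ is uniform given $X_j$, $Y_j$, all the trees and all the matrices $G$. The column space of $G_{Y_j}$ has at most $q^k$ elements, so the system is solvable with conditional probability at most $\varepsilon$. A narrow outer tree has at most $B$ leaves covering $Y_j$. So Event 4 has probability at most $J^2B\varepsilon$.

Suppose that none of these events occurs, and let $j$ be the component used by the encoder. Then the decoder reaches its final step. Consider any message whose codeword contains the output. It belongs to group $g$, because Event 2 fails. It is encoded in component $j$ and has outer leaf $u$, because Event 4 fails. It has the same vector $z$ as the transmitted message, because Event 3 fails. Its inner leaf therefore covers $A(u)\setminus X_j$, and (A3) shows that this leaf is $v$. So the decoder outputs the transmitted message.

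Since $1+J(J+1)+J^2B\le N^{11}$, (iii) follows.
\end{proof}

\subsection{Proofs of the theorems}

In both proofs, we choose a realization of the scheme of Proposition~\ref{propMain} whose erasure probability is at most its mean.

\begin{proof}[Proof of Theorem~\ref{theZ}]
By Lemma~\ref{lemCurve}, $R=R_\rho$ for some $\rho<\rho^*$. Write $\alpha,\gamma,s,p$ for $\alpha_\rho,\gamma_\rho,s_\rho,p_\rho$. By the definition of $\rho^*$, there is a prime power $q$ with
\begin{equation}
s<q<1/p.
\label{eqWindow}
\end{equation}
The right inequality will make the construction possible, and the left one will make it optimal.

\emph{Choice of the weight.} We first show that for any sequence of weights $n$,
\begin{equation}
\frac nN\to\alpha'\quad\Longrightarrow\quad-\frac1N\log\Pi(n)\to E(R,\alpha').
\label{eqLD}
\end{equation}
Uniformly in $1\le n\le N$ and $0\le j\le n$, we have
$$\log\Lambda(N,n,j)=N\,I\Big(\frac nN,1-\frac jn\Big)+O(\log N).$$
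If $I(\alpha',\delta)<R$, which includes the cases $\alpha'\in\{0,1\}$, then $\Pi(n)\to1$ and $E(R,\alpha')=0$. Otherwise, let $\gamma'\in[\delta,1)$ solve $I(\alpha',\gamma')=R$, and let $k_0$ be the largest $j$ with $\Lambda(N,n,j)\le M/4$. Since $I(\alpha',\cdot)$ is strictly decreasing, $k_0/n\to1-\gamma'$. Since $\Lambda(N,n,j)$ increases with $j$,
$$\Pi(n)=\PP(K\le k_0)=2^{-nD(\gamma'\|\delta)+o(N)}.$$
This proves \eqref{eqLD}.

From now on, let $n$ be a minimizer of $\Pi$. By \eqref{eqLD}, every limit point of $n/N$ maximizes $E(R,\cdot)$. Lemma~\ref{lemCurve} therefore gives
\begin{equation}
\frac nN\to\alpha,\qquad\frac{k_0}n\to\ol\gamma,\qquad\Pi(n)=\PP(K\le k_0)=2^{-N\Esp(R)+o(N)}.
\label{eqLimits}
\end{equation}

\emph{Two ratios.} Write $\Lambda(j)=\Lambda(N,n,j)$. By \eqref{eqRatio}, the ratio $\Lambda(j+1)/\Lambda(j)$ increases with $j$, and for $j=k_0+O(\log N)$ it tends to $\frac{1-\alpha\ol\gamma}{\alpha\gamma}=\frac1p$. For large $N$, it is thus at most $2/p$ when $j\le k_0$, and at least $q$ when $j\ge k_0$. Since $\Lambda(k_0+1)>M/4$, we get
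\begin{equation}
\frac M{\Lambda(j)}\le\frac8p\Big(\frac2p\Big)^{k_0-j}\quad(j\le k_0),\qquad\frac M{\Lambda(j)}\le\frac8p\,q^{k_0-j}\quad(j\ge k_0).
\label{eqGeometric}
\end{equation}
The ratio $\PP(K=j+1)/\PP(K=j)=\frac{(n-j)\ol\delta}{(j+1)\delta}$ decreases with $j$, and at $j=k_0$ it tends to $s$. Fix $s'$ with $s<s'<q$. For large $N$,
\begin{equation}
\PP(K=j)\le\Pi(n)\,(s')^{j-k_0}\qquad(j\ge k_0).
\label{eqBinomial}
\end{equation}

\emph{The scheme.} Let $k=k_0-\lceil11\log_qN\rceil$ and $f=n-k$. The condition $k+qf\le N$ reads $q\le\frac{N-k}{n-k}$, and it holds for large $N$ by \eqref{eqWindow}. So Proposition~\ref{propMain} applies. By \eqref{eqGeometric}, $M/\Lambda(k)$ is bounded by a polynomial in $N$. Hence the schemes run in polynomial time, and they have $\pue=0$.

Since $N^{11}q^{k-j}\le q^{k_0-j}$, Proposition~\ref{propMain}(iii), \eqref{eqGeometric} and \eqref{eqBinomial} give
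\begin{align*}
\per&\le\PP(K<k_0)+\Big(\frac8p+1\Big)\sum_{j\ge k_0}\PP(K=j)\,q^{k_0-j}\\
&\le\Pi(n)\Big(1+\frac{8/p+1}{1-s'/q}\Big).
\end{align*}
By Proposition~\ref{propLower}, $\Pi(n)\le4\per^*(N,M)\le4\per$. Together with \eqref{eqLimits}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thePhoton}]
Let $(\rho,\alpha)$ attain the maximum in the definition of $\Eph(R)$. This maximum is positive, so $0<\rho\le1$, and maximizing over $\alpha$ gives $\alpha=(1+\rho)^{-1/\rho}\le\frac12$. Put $s=\alpha^{-\rho}=1+\rho\le2$.

Divide $[0,\tau]$ into $N=\lceil\tau^2\rceil$ equal slots. Send intensity 1 in the slots of the codeword and 0 in the others, and record which slots contain a photon. This is the channel $Z_\delta$ with $\delta=e^{-\tau/N}$. Apply Proposition~\ref{propMain} with
$$q=2,\qquad n=\lfloor\alpha N\rfloor,\qquad k=\Big\lceil\frac{R\tau}{\ln(1/\alpha)}\Big\rceil,\qquad M=\lceil e^{R\tau}\rceil.$$
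Its conditions hold for large $\tau$, because $f=n-k\ge1$ and $k+2f\le2n\le N$.

By \eqref{eqRatio}, $\Lambda(N,n,j)\ge\alpha^{-j}$. Also $M\le2\alpha^{-k}$, so $M/\Lambda(N,n,j)\le2\cdot2^{k-j}$ for $j\ge k$. Taking $j=k$ shows that the schemes run in polynomial time. Since $1\le s\le2$, the minimum in Proposition~\ref{propMain}(iii) is at most $2N^{11}s^{k-K}$ for every value of $K$. Hence
$$\per\le2N^{11}s^k\big(1-\ol\delta(1-s^{-1})\big)^n\le2N^{11}s^ke^{-n\ol\delta(1-\alpha^\rho)}.$$
Now $s^k\le2e^{\rho R\tau}$ and $n\ol\delta=\alpha\tau-O(1)$. Therefore
$$\per\le e^{-\tau(\alpha-\alpha^{1+\rho}-\rho R)+O(\ln\tau)}=e^{-\tau\Eph(R)+O(\ln\tau)}.$$
\end{proof}

\begin{myrem}
For $R\le\frac14\ln2$, the optimal duty cycle is $\alpha=\frac12$, and random binary linear codes already attain $\Eph(R)$. The new part of Theorem~\ref{thePhoton} is the range $\frac14\ln2<R<\frac1e$, in which the optimal duty cycle varies between $\frac12$ and $\frac1e$.
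\end{myrem}

\section{Discussion}

In the ranges covered by Theorems~\ref{theZ} and~\ref{thePhoton}, neither the absence of undetected errors nor a polynomial running time costs anything in the exponent. Three limitations remain.

First, Theorem~\ref{theZ} needs a prime power in the interval \eqref{eqWindow}. Unless $1+\delta^{-1/2}$ is a prime power, this leaves out the rates between the critical rate and $R^*(\delta)$. We also claim nothing for the Z-channel below the critical rate.

Second, the schemes are neither explicit nor practical. Every random draw has $\pue=0$, and with probability at least $\frac12$ its erasure probability is at most twice the mean, but we do not know how to certify a good draw. The polynomials have large degrees, and in Theorem~\ref{theZ} the degree depends on $\delta$ and $R$.

Third, for a decoder that never errs, every binary-input discrete memoryless channel reduces to an erasure channel whose two inputs may have different erasure probabilities \cite{BLS}. The setting of \cite{Nasser} is the case where the two probabilities are equal, and the Z-channel is the case where one of them is 1. Whether the optimal erasure exponent can be attained in polynomial time in the remaining cases is an open problem.

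\end{document}
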